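\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nO}[1]{\|#1\|_{\bOm}}

\begin{document}

\title{A Short Proof of the Error Bound for Functional-Edged Network Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional-edged network model of Xu and Zhang fits a partially observed
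adjacency tensor by a Tucker decomposition whose two node modes share one
basis. Their main theorem bounds the estimation error by a noise term plus a
truncation term. We prove this theorem in two short steps: keep a random
subset of the true basis vectors, then apply the triangle inequality. No
singular values, eigenvalues or results on tensor approximation are needed.
The proof lowers the weights in the truncation term from $(4,4,1)$ to
$(1,1,1)$, and computing one probability exactly gives the best possible
truncation constant. Finally, an example with a single edge shows how the
true ranks in the theorem must be understood.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
In many networks an edge carries a whole curve. The passenger flow from one
metro station to another, for example, varies over the day, and different
flows may be recorded at different times. Xu and Zhang \cite{XZ} introduced
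the functional-edged network (FEN) model for such data. It expands the
adjacency tensor in a few communities and a few functional bases, and fits
the expansion to the observed entries by least squares.

The main guarantee for this fit is \cite[Theorem 1]{XZ}, which bounds its
distance from the true tensor when the fitted ranks do not exceed the true
ones. To prove it, one needs a low-rank tensor that is close to the truth and
uses the \emph{same} communities for origins and destinations. This is the
only obstacle. In a directed network the leading singular vectors of the two
node modes generally differ, so the usual truncation by singular value
decomposition (SVD) leaves the model.

Our observation is that leading directions are unnecessary, because the bound
depends only on ratios of ranks. We keep a random set of the true communities
and a random set of the true functional bases. The result lies in the model
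by construction, and its expected squared error is controlled by the chance
that a single coefficient is discarded. The complete proof takes two
paragraphs and gives a stronger inequality than the original.

Section \ref{sec:literature} discusses earlier work and the origin of the
ideas we use. Section \ref{sec:model} recalls the model and states the error
bound. Section \ref{sec:case} studies two extreme networks, and Section
\ref{sec:conclusion} concludes. The main proof is Appendix \ref{app:main},
which does not depend on Section \ref{sec:case}.

\section{LITERATURE REVIEW}
\label{sec:literature}

\subsection{Functional Networks And Tensors}
Smoothness was built into Tucker decomposition in \cite{IH}, which \cite{XZ}
cites as a precedent for its condition on the observation mask. An SVD for
tensors with a functional mode was developed in \cite{HSZ}, and \cite{MLZ}
modeled functional network data through latent processes. These works analyze
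other estimators. The theorem considered here is due to \cite{XZ}. Its proof
is deferred there to an appendix that is absent from the version available to
us, and we know of no later proof. We therefore compare our argument with the
shortest one we can assemble from standard tools.

\subsection{Spectral Truncation}
The standard tool is the higher-order SVD \cite{DDV}, whose squared
truncation error is at most the sum of the discarded squared singular values
of all the matricizations. Its approximation ratio was shown to be tight in
\cite{FG}. It chooses a separate basis in each mode. For their algorithm, Xu
and Zhang obtain a shared basis from the SVD of $(\bX_{(1)}+\bX_{(2)})/2$.

For a proof, it is more convenient to take the leading eigenvectors of
$\bX_{(1)}\bX_{(1)}^T+\bX_{(2)}\bX_{(2)}^T$ and of $\bX_{(3)}\bX_{(3)}^T$.
This route also leads to our Theorem \ref{thm:main}. It uses the spectral
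theorem, an inequality splitting the error of a product of projections among
the modes, the identification of these errors with eigenvalue tails, and a
bound on each tail by the trace. We replace all four steps by one union bound
in an arbitrary orthonormal basis.

\subsection{Averaging Arguments}
Our random choice is an instance of the first moment method \cite{AS}. It is
modeled on the folklore fact that a random set of $s$ out of $s_0$ vertices
spans, on average, a fraction $\binom{s}{2}/\binom{s_0}{2}$ of the edge
weight of a graph. The closest tensor argument we know keeps the heaviest
fiber to bound the best rank-one approximation ratio; see \cite{LNSU}, where
orthogonal tensors are shown to be extremal. Our extremal example is an
antisymmetric analogue. The closing triangle inequality is the usual argument
for minimum distance estimators, as in \cite{DL}.

In summary, the ingredients are classical. Our contribution is to show that
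they suffice for the FEN bound, handle the shared basis with no extra work,
and give the optimal truncation constant.

\section{FEN MODEL AND ITS ERROR BOUND}
\label{sec:model}
This section fixes the notation, describes the true tensor and the estimator,
and states the theorem.

\subsection{Notation}
For a real tensor $\bA$, the matricization $\bA_{(i)}$ is the matrix whose
columns are the mode-$i$ fibers of $\bA$. We write $\times_i$ for the
mode-$i$ product, $\otimes$ for the outer product, and
$\langle\cdot,\cdot\rangle$ and $\nF{\cdot}$ for the Frobenius inner product
and norm. The standard unit vectors are $\be_1,\be_2,\dots$, and
$[n]=\{1,\dots,n\}$. For a mask $\bOm$ with entries $0$ and $1$, let
$\mathcal{P}_{\bOm}$ be entrywise multiplication by $\bOm$, and put
\begin{equation*}
\nO{\bA}=\nF{\mathcal{P}_{\bOm}(\bA)}.
\end{equation*}
Since $\mathcal{P}_{\bOm}$ is linear, $\nO{\cdot}$ obeys the triangle
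inequality.

\subsection{Model Formulation}
\label{sec:formulation}
A network with $m$ nodes, $L$ grid points and $N$ samples has a true
adjacency tensor $\bX\in\bbR^{m\times m\times L\times N}$. We observe
$\bY=\mathcal{P}_{\bOm}(\bX+\bE)$. The noise $\bE$ is Gaussian in \cite{XZ},
but here it may be arbitrary. For positive integers $s,K$ and
$\br=[s,s,K,N]$, the FEN tensors with $s$ communities and $K$ functional
bases form the set
\begin{equation*}
\begin{aligned}
\cM_\br=\{&\bB\times_1\bPhi\times_2\bPhi\times_3\bG :
 \bB\in\bbR^{s\times s\times K\times N},\\
&\bPhi\in\bbR^{m\times s},\ \bG\in\bbR^{L\times K},\\
&\bPhi^T\bPhi=\mathbf{I}_s,\ \bG^T\bG=\mathbf{I}_K\}.
\end{aligned}
\end{equation*}

Let $r_i^0=\operatorname{rank}\bX_{(i)}$. The true numbers of communities and
of functional bases are
\begin{equation*}
s_0=\operatorname{rank}\,[\bX_{(1)},\bX_{(2)}],\qquad K_0=r_3^0 .
\end{equation*}
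Indeed, take any orthonormal bases $\bphi^0_1,\dots,\bphi^0_{s_0}$ and
$\bg^0_1,\dots,\bg^0_{K_0}$ of the column spaces of $[\bX_{(1)},\bX_{(2)}]$
and $\bX_{(3)}$. These spaces contain all fibers of $\bX$ in the
corresponding modes, so
\begin{equation}
\label{eq:expansion}
\bX=\sum_{a,b=1}^{s_0}\sum_{k=1}^{K_0}\sum_{n=1}^{N}
B^0_{abkn}\,\bphi^0_a\otimes\bphi^0_b\otimes\bg^0_k\otimes\be_n
\end{equation}
for some core $\bB^0$. No FEN representation is smaller, since the columns of
its factors must span these two spaces.

In the setting of \cite{XZ}, the true node ranks count the communities:
\begin{equation}
\label{eq:setting}
r_1^0=r_2^0=s_0 .
\end{equation}
That paper uses the letters $s,K$ for both the true and the fitted sizes, and
Equation \eqref{eq:setting} holds on either reading. If the sizes coincide,
then $s_0\le s$, and Assumption \ref{ass:rank} below gives
$s\le r_i^0\le s_0$ for $i=1,2$. If the truth is a larger FEN tensor whose
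core has size $\br^0=[r_1^0,\dots,r_4^0]$, then $s_0\le r_1^0=r_2^0\le s_0$.
Our own bound will not require Equation \eqref{eq:setting}.

\subsection{Model Inference}
The theorem concerns the FEN estimator with all smoothing coefficients equal
to zero, that is, any
\begin{equation}
\label{eq:estimator}
\hat\bX\in\mathop{\arg\min}_{\bZ\in\cM_\br}\nO{\bY-\bZ}.
\end{equation}
We use the two assumptions of \cite{XZ}.

\begin{assumption}
\label{ass:rank}
The entries of $\br$ satisfy $r_i\le r_i^0$ for $i=1,\dots,4$.
\end{assumption}
We need only its consequences $s\le s_0$ and $K\le K_0$.

\begin{assumption}
\label{ass:mask}
There are constants $c,C>0$ such that every $\bZ\in\cM_\br$ satisfies
\begin{equation*}
c\nF{\bX-\bZ}\le\nO{\bX-\bZ}\le C\nF{\bX-\bZ}.
\end{equation*}
\end{assumption}
Thus a tensor in the model cannot be close to $\bX$ on the observed entries
and far from it elsewhere.

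\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:rank} and \ref{ass:mask} hold, and put
\begin{equation*}
\varepsilon=2\Big(1-\frac{s}{s_0}\Big)+\Big(1-\frac{K}{K_0}\Big).
\end{equation*}
Then every $\hat\bX$ in Equation \eqref{eq:estimator} satisfies
\begin{equation}
\label{eq:main}
\nF{\hat\bX-\bX}\le\frac2c\nO{\bE}+\frac Cc\sqrt{\varepsilon}\,\nF{\bX}.
\end{equation}
In particular, under Equation \eqref{eq:setting}, and more generally whenever
$s_0=\max(r_1^0,r_2^0)$,
\begin{equation}
\label{eq:XZ}
\begin{aligned}
\nF{\hat\bX-\bX}\le{}&\frac2c\nO{\bE}\\
&+\frac Cc\sqrt{\sum_{i=1}^3\delta_i\Big(1-\frac{r_i}{r_i^0}\Big)}\,\nF{\bX}
\end{aligned}
\end{equation}
with $(\delta_1,\delta_2,\delta_3)=(4,4,1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Equation \eqref{eq:XZ} is \cite[Theorem 1]{XZ}. Under Equation
\eqref{eq:setting} we have $\varepsilon=\sum_{i=1}^3(1-r_i/r_i^0)$, so
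Equation \eqref{eq:main} is the same inequality with the weights $(1,1,1)$.

\section{CASE STUDY}
\label{sec:case}
We examine two networks. The first shows that random selection loses nothing
in the worst case. The second explains the role of $s_0$.

\subsection{Antisymmetric Flows}
In the proof of Theorem \ref{thm:main}, $\varepsilon$ is a union bound for a
probability. Using the exact probability gives the following refinement.

\begin{theorem}
\label{thm:sharp}
Let $s_0\ge2$ and
\begin{equation*}
\varepsilon_*=1-\frac{s(s-1)}{s_0(s_0-1)}\cdot\frac{K}{K_0}.
\end{equation*}
\begin{itemize}
\item[(i)] Under Assumptions \ref{ass:rank} and \ref{ass:mask}, Equation
\eqref{eq:main} holds with $\varepsilon_*$ in place of $\varepsilon$.
\item[(ii)] Let $1\le s\le s_0\le m$, $1\le K\le K_0\le L$ and
$N=K_0\binom{s_0}{2}$. There is a tensor $\bX$ with $s_0$ communities and
$\br^0=[s_0,s_0,K_0,N]$ for which the bound in (i) is an equality when all
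entries are observed, $\bE=0$ and $c=C=1$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

The tensor in (ii) is antisymmetric in its node modes, like a table of net
flows. It shows that $\varepsilon_*$ is the smallest constant that depends
only on $s,s_0,K,K_0$. Moreover, $\varepsilon_*=\varepsilon$ when
$(s,K)=(s_0-1,K_0)$, and also when $s=s_0$. Hence any weights that are valid
in Equation \eqref{eq:XZ} satisfy $\delta_1+\delta_2\ge2$ and $\delta_3\ge1$.
The weights $(1,1,1)$ are therefore optimal under Equation
\eqref{eq:setting}.

\subsection{A Single Directed Edge}
Equation \eqref{eq:XZ} does not extend to arbitrary tensors, whose node ranks
need not count their communities. Let $m=2$, $N=1$ and
$\bX=\be_1\otimes\be_2\otimes\bg$ for a unit vector $\bg\in\bbR^L$. Then
$\br^0=[1,1,1,1]$, whereas $s_0=2$. Take $\br=\br^0$ and observe every entry,
so that both assumptions hold with $c=C=1$.

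Every element of $\cM_\br$ is symmetric in its node modes, and the
antisymmetric part of $\bX$ has norm $1/\sqrt2$. Hence
$\nF{\hat\bX-\bX}\ge1/\sqrt2$. The right side of Equation \eqref{eq:XZ} is
$2\nF{\bE}$, which is smaller when the noise is small. A link between $s_0$
and the node ranks, such as Equation \eqref{eq:setting}, is thus needed for
the original statement to be true. Equation \eqref{eq:main} holds without it.

\section{CONCLUSION}
\label{sec:conclusion}
The error bound of Xu and Zhang follows from a random choice of coordinates
and the triangle inequality. The same argument improves its weights, covers
every true tensor once the number of communities is used as the node rank,
and gives the optimal truncation constant. Our extremal example uses many
samples, and it would be interesting to find the best constant for a fixed
small $N$. We make no optimality claim for the noise term, and we have not
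treated the separate results of \cite{XZ} on smoothing and on the convergence
of their algorithm.

\appendices

\section{Proof Of Theorem \ref{thm:main}}
\label{app:main}
Choose $S\subseteq[s_0]$ of size $s$ and $T\subseteq[K_0]$ of size $K$,
uniformly and independently. Let $\bZ$ be the sum of the terms in Equation
\eqref{eq:expansion} with $a,b\in S$ and $k\in T$. Then $\bZ\in\cM_\br$, with
factors $(\bphi^0_a)_{a\in S}$ and $(\bg^0_k)_{k\in T}$. A given term is
discarded only if $a\notin S$, $b\notin S$ or $k\notin T$, which has
probability at most $\varepsilon$ by the union bound. The outer products in
Equation \eqref{eq:expansion} are orthonormal, so
\begin{equation*}
\mathbb{E}\nF{\bX-\bZ}^2\le\varepsilon\sum_{a,b,k,n}(B^0_{abkn})^2
=\varepsilon\nF{\bX}^2 .
\end{equation*}
Fix $S$ and $T$ for which $\nF{\bX-\bZ}\le\sqrt\varepsilon\,\nF{\bX}$.

We have $\nO{\bY-\bX}=\nO{\bE}$, and $\nO{\hat\bX-\bY}\le\nO{\bZ-\bY}$ by
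Equation \eqref{eq:estimator}. Using Assumption \ref{ass:mask} in the first
and last steps,
\begin{align*}
c\nF{\hat\bX-\bX}&\le\nO{\hat\bX-\bX}\\
&\le\nO{\hat\bX-\bY}+\nO{\bE}\\
&\le\nO{\bZ-\bY}+\nO{\bE}\\
&\le\nO{\bZ-\bX}+2\nO{\bE}\\
&\le C\sqrt\varepsilon\,\nF{\bX}+2\nO{\bE}.
\end{align*}
This is Equation \eqref{eq:main}. If $s_0$ equals $r_1^0$ or $r_2^0$, then
$\varepsilon\le\sum_{i=1}^3\delta_i(1-r_i/r_i^0)$, because every summand is
nonnegative by Assumption \ref{ass:rank}. Equation \eqref{eq:XZ} follows.
\qed

\section{Proof Of Theorem \ref{thm:sharp}}
\label{app:sharp}
(i) In Appendix \ref{app:main}, a term with $a\ne b$ is kept with probability
exactly $1-\varepsilon_*$. A term with $a=b$ is kept with probability
$sK/(s_0K_0)\ge1-\varepsilon_*$. That proof therefore applies with
$\varepsilon_*$ in place of $\varepsilon$.

(ii) Let the samples $\bX_1,\dots,\bX_N\in\bbR^{m\times m\times L}$ of $\bX$
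be the $N$ orthonormal tensors
\begin{equation*}
\tfrac1{\sqrt2}(\be_a\otimes\be_b-\be_b\otimes\be_a)\otimes\be_k,
\quad a<b\le s_0,\ k\le K_0 .
\end{equation*}
The fibers in each node mode have the same span as $\be_1,\dots,\be_{s_0}$,
and those in the third mode have the same span as $\be_1,\dots,\be_{K_0}$. So
$\bX$ has $s_0$ communities and the stated ranks, and $\nF{\bX}^2=N$.

Take any $\bZ\in\cM_\br$, with factor columns $\bphi_a$ and $\bg_k$. For
$a<b\le s$ and $k\le K$, define the unit tensors
\begin{equation*}
\bW_{abk}=\tfrac1{\sqrt2}
(\bphi_a\otimes\bphi_b-\bphi_b\otimes\bphi_a)\otimes\bg_k .
\end{equation*}
Each sample $\bZ_n$ lies in the span of the orthonormal tensors
$\bphi_a\otimes\bphi_b\otimes\bg_k$. Hence
\begin{align*}
\nF{\bX_n-\bZ_n}^2
&\ge1-\sum_{a,b,k}\langle\bX_n,\bphi_a\otimes\bphi_b\otimes\bg_k\rangle^2\\
&=1-\sum_{a<b}\sum_k\langle\bX_n,\bW_{abk}\rangle^2,
\end{align*}
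where the equality uses the antisymmetry of $\bX_n$. Bessel's inequality
gives $\sum_n\langle\bX_n,\bW_{abk}\rangle^2\le1$. Summing over $n$, we
obtain
\begin{equation*}
\nF{\bX-\bZ}^2\ge N-K\binom s2=\varepsilon_*\nF{\bX}^2 .
\end{equation*}
For $\bZ=\hat\bX$, this matches the upper bound in (i) when $\bE=0$ and
$c=C=1$. \qed

\end{document}
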